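# Nondegenerate multi-row Gomory cuts by sequential lifting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zambelli proved that, for rational data, every minimal valid inequality of the continuous multi-row relaxation of a mixed-integer program comes from a nondegenerate minimal valid function of the semi-infinite relaxation. In this note we give a short proof, which lifts the inequality to the remaining rational vectors one at a time. It uses only basic solutions of linear programs and a common denominator. The resulting function is minimal and rational-valued by construction.

&nbsp;

A cutting plane derived from several rows of a simplex tableau can be described by its coefficients on the columns of that tableau, or by a function that assigns a coefficient to every possible column. The first description was studied for two rows by Andersen, Louveaux, Weismantel and Wolsey [1], and the second for any number of rows by Borozan and Cornuéjols [4]. This note concerns the passage from the first to the second.

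Fix $f\in\mathbb{Q}^q\setminus\mathbb{Z}^q$. Given $r^1,\dots,r^k\in\mathbb{Q}^q$, write $R_f(r^1,\dots,r^k)$ for the convex hull of the solutions of

$$f+\sum_{j=1}^k r^js_j\in\mathbb{Z}^q,\qquad s\in\mathbb{R}^k_+. \tag{1}$$

We consider valid inequalities $\alpha^\top s\ge 1$ for this set with $\alpha\in\mathbb{Q}^k_+$. Such an inequality is *minimal* if replacing $\alpha$ by any other nonnegative vector $\alpha'\le\alpha$ destroys its validity.

The *semi-infinite relaxation* of [4] has a variable for each rational vector:

$$f+\sum_{r\in\mathbb{Q}^q} r s_r\in\mathbb{Z}^q,\qquad s\ge0,\quad s_r\neq0\text{ for only finitely many } r. \tag{2}$$

A function $\psi:\mathbb{Q}^q\to\mathbb{Q}\cup\{+\infty\}$ is *valid* if every solution of (2) satisfies $\sum_r\psi(r)s_r\ge1$, the sum being taken over the support of $s$. A valid function $\psi$ is *minimal* if it is the only valid function $\psi'$ with $\psi'\le\psi$, and it is *nondegenerate* if it is finite everywhere. For a minimal valid function, finiteness means that $f$ lies in the interior of the associated maximal lattice-free convex set [4, 12]. We will not need this interpretation.

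Cornuéjols and Margot [6] showed for $q=2$ that nondegenerate functions give all minimal inequalities for (1), and Zambelli [12] proved this for every $q$. His proof associates a rational polyhedron with the inequality and shows that the faces containing $f$ have no integral point in their relative interior. It then relaxes the constraints tight at $f$, checks that the larger polyhedron is lattice-free, and takes its gauge. This produces a finite valid function, and the further step to a minimal one is left implicit. Conforti, Cornuéjols and Zambelli [5] carried the geometric argument over to corner polyhedra.

Related results are known for other models. Cornuéjols, Wolsey and Yıldız [7] allow a general set in place of $\mathbb{Z}^q-f$, provided that it lies in the cone generated by the $r^j$, and Kılınç-Karzan and Steffy [8] give another proof of their result. No such assumption on the cone is made here. Basu, Conforti, Di Summa and Paat [2] prove an analogue for pure integer corner polyhedra with rational data. They also note that finite-dimensional lifting and interpolation suffice in the one-row case.

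The proof below involves no lattice-free sets, faces or gauges, and it needs neither the structure theory of [4] nor Zorn's lemma. We add the missing columns one by one and give each the least coefficient that keeps the inequality valid. This is the classical sequential lifting of Padberg [10]. The main point is that each coefficient is finite and rational. That could be deduced from Meyer's theorem on rational mixed-integer hulls [9], but we prove it directly by testing validity on basic solutions, a device also used for (1) by Basu, Hildebrand and Köppe [3, Proposition 3.2]. These tools are standard, and our contribution is only the observation that they give the whole theorem.

We quote one fact from linear programming (see [11]). If the system $Ay=b$, $y\ge0$ is feasible and $c\ge0$, then $c^\top y$ attains its minimum at a *basic* feasible solution, that is, one whose nonzero entries correspond to linearly independent columns of $A$.

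**Theorem 1** (Zambelli [12]) *Let $f\in\mathbb{Q}^q\setminus\mathbb{Z}^q$ and $r^1,\dots,r^k\in\mathbb{Q}^q$. If $\alpha\in\mathbb{Q}^k_+$ and $\alpha^\top s\ge1$ is a minimal valid inequality for $R_f(r^1,\dots,r^k)$, then some nondegenerate minimal valid function $\psi$ satisfies $\psi(r^j)=\alpha_j$ for $j=1,\dots,k$.*

*Proof.* We first show how to add one column.

*Claim. Let $r^1,\dots,r^n,r\in\mathbb{Q}^q$ and $\gamma\in\mathbb{Q}^n_+$, and suppose that $\gamma^\top s\ge1$ is valid for $R_f(r^1,\dots,r^n)$. Then there is a least $\beta\ge0$ such that $\gamma^\top s+\beta t\ge1$ is valid for $R_f(r^1,\dots,r^n,r)$, and this $\beta$ is rational.*

Let $V$ be the set of all basic feasible solutions of the systems

$$\sum_{j=1}^n r^js_j+rt=x-f,\qquad (s,t)\ge0,$$

as $x$ ranges over $\mathbb{Z}^q$. By the fact quoted above, for $\beta\ge0$ the inequality $\gamma^\top s+\beta t\ge1$ is valid if and only if it holds on $V$. The nonzero part of a point of $V$ is a subvector of $x-f$ multiplied by the inverse of a nonsingular submatrix of $(r^1,\dots,r^n,r)$. There are finitely many such submatrices and all data are rational. Hence there is a positive integer $N$ such that $N\gamma^\top s$ and $Nt$ are integers for all $(s,t)\in V$.

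Only the points of $V$ with $\gamma^\top s<1$ restrict $\beta$. Such a point has $t>0$, since $\gamma^\top s\ge1$ is valid when $t=0$. It therefore imposes the bound

$$\beta\ \ge\ \frac{N(1-\gamma^\top s)}{Nt},$$

whose numerator lies in $\{1,\dots,N\}$ and whose denominator is a positive integer. If there are no such bounds, take $\beta=0$. Otherwise one of them is the largest, since for each of the finitely many numerators only the least denominator matters. This bound is the required $\beta$, and the claim is proved.

Now let $r^{k+1},r^{k+2},\dots$ enumerate $\mathbb{Q}^q\setminus\{r^1,\dots,r^k\}$. For $n=k+1,k+2,\dots$ in turn, the claim gives a least $\alpha_n\ge0$, which is rational, such that

$$\sum_{j=1}^n\alpha_js_j\ge1\quad\text{is valid for } R_f(r^1,\dots,r^n). \tag{3}$$

Set $\psi(r^j)=\alpha_j$ for all $j\ge1$. This is unambiguous: equal columns among $r^1,\dots,r^k$ have equal coefficients, since otherwise the larger could be lowered to the smaller, contrary to the minimality of $\alpha^\top s\ge 1$. The function $\psi$ is finite and rational-valued. It is valid by (3), because every solution of (2) is supported on $\{r^1,\dots,r^n\}$ for some $n\ge k$.

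To see that $\psi$ is minimal, let $\psi'\le\psi$ be valid, and note that $\psi'$ is finite. Given $r\in\mathbb{Q}^q$, the point $f+(-f)+mr$ is integral for arbitrarily large integers $m$. For these $m$ we have $\psi'(-f)+m\psi'(r)\ge1$, so $\psi'(r)\ge0$.

The inequality $\sum_{j=1}^n\psi'(r^j)s_j\ge1$ is valid for $R_f(r^1,\dots,r^n)$ for every $n\ge k$. For $n=k$, the minimality of $\alpha^\top s\ge1$ gives $\psi'(r^j)=\alpha_j$ for $j\le k$. For $n>k$, the inequality stays valid when its first $n-1$ coefficients are raised to $\alpha_1,\dots,\alpha_{n-1}$, so $\psi'(r^n)\ge\alpha_n$ by the choice of $\alpha_n$. Hence $\psi'=\psi$. $\square$
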